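# When Does a Bayesian Need Only Finite Memory? Sequential Sampling with Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a finite automaton can carry out optimal Bayesian sequential sampling under discounting, with any finite number of hypotheses, actions and signals. The answer turns on an integer $\kappa$, computed from the signal frequencies at which hypotheses calling for different actions tie for maximum likelihood. Consider a regular environment (a transversality condition that holds on an open set of full measure), a sufficiently patient decision-maker and almost any prior. If $\kappa=0$, a deterministic automaton attains the Bayesian payoff. If $\kappa\ge1$, no automaton does, even with randomization. The least loss with $K$ states is then $\exp(-K^{1/\kappa+o(1)})$, provided the log likelihood-ratios are commensurable or satisfy a Diophantine condition that holds almost everywhere. When the task is to name the true hypothesis and no signal is conclusive, we characterize feasibility for every environment and every prior. Finite memory then suffices at all discount factors exactly when, at strictly positive frequencies, every tie involves only two hypotheses and their log likelihood-ratios are commensurable.

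JEL classification: D81, D83, C44.

Key words: Bounded memory, finite automata, sequential analysis, multiple hypotheses, heuristics.

## 1 Introduction

A juror who weighs guilt against one innocent explanation can sometimes be an exact Bayesian with very little memory. If all items of evidence are equally strong, she keeps a running score and decides when it leaves an interval. Now give her a second innocent explanation, keeping the evidence perfectly symmetric. We show that if she is patient, no finite memory suffices. An explanation that has fallen far behind can return to contention before she decides, so she must remember how far behind it is.

Following Simon (1956), Chatterjee and Hu (2021) ask which environments allow Bayesian learning with finite memory, and which simplifications serve best in the others. They model memory by a finite automaton in Wald's (1947) problem with two hypotheses. With two signals, they find that an automaton suffices if one signal is conclusive or if the log likelihood-ratios are in rational proportion. They rule out deterministic automata when that proportion is a normal number. The obstacle they identify is thus arithmetic.

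We take up both questions for any finite number of hypotheses, actions and signals, allowing conclusive signals. Payoffs are nonnegative and each hypothesis has a unique best action. The juror's difficulty is a second, geometric obstacle, and a single integer measures the two together.

**Main results**

A Bayesian samples for a long time only if two hypotheses that call for different actions keep explaining the data about equally well, and no other hypothesis does much better. We call such a tie a *front*. Further evidence can carry her from one front to another that touches it. A bundle of signals is *neutral* at a front if it leaves unchanged the likelihood ratio of every front she can still reach. The *memory dimension* $\kappa$ is the largest number of directions along a front that remain after neutral bundles are cancelled.

Our first result is that $\kappa$ decides feasibility (Theorem 4.1). Suppose the environment is regular, which excludes certain tangencies among fronts, and the decision-maker is patient. If $\kappa=0$, a deterministic automaton is exactly optimal for almost every prior. If $\kappa\ge1$, every automaton falls short, however it randomizes.

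Without conclusive signals, $\kappa=0$ means that fronts never meet and each has commensurable log likelihood-ratios. The Bayesian rule then consists of a bounded initial phase followed by a single integer tally. When, in addition, the task is to name the true hypothesis, we obtain a characterization with no regularity assumption and no exceptional priors (Theorem 4.2).

Our second result is that $\kappa$ sets the price of memory (Theorem 5.2). In a regular environment satisfying a Diophantine condition, for a patient decision-maker and almost every prior, the least loss with $K$ states is $\exp(-K^{1/\kappa+o(1)})$. The condition covers all commensurable environments and almost all others. A deterministic rule attains this rate by cancelling neutral bundles and stopping when its memory overflows. In the symmetric problem with $m\ge3$ hypotheses, the loss is $\exp(-\Theta(K^{1/(m-2)}))$.

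Two lessons of the two-hypothesis model do not survive. First, environments with finite-state Bayesian rules are dense in that model, whereas three-way ties produce open sets of environments in which a patient Bayesian needs infinite memory. Second, a conclusive signal need not simplify the problem. By eliminating the leading hypotheses, it can make an old comparison between unlikely ones decisive.

**Methodological contributions and related literature**

We never compute the Bayesian rule, whose stopping regions (Arrow, Blackwell and Girshick, 1949) are generally intractable with many hypotheses (Baum and Veeravalli, 1994). The upper bound shows that neutral bundles eventually have no effect on its continuation. The lower bound steers the posterior along a chain of fronts until only two hypotheses matter, and then uses their stopping threshold to expose any confusion in the automaton's memory.

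Counting distinguishable histories goes back to Nerode (1958). Finite-horizon versions appear in Dwork and Stockmeyer (1990) and Shallit and Breitbart (1996). Sondik (1978) gives a sufficient condition for a policy under partial observation to be finite-state, but it is a condition on the policy rather than on primitives. Kutay, Eryilmaz and Shroff (2026) bound the loss of finite-memory controllers by identifying beliefs that are costly to confuse. Our lower bound shares that idea, but the cost appears only after a long further sequence of signals.

Schwarz (1962) describes continuation regions through likelihood geometry as the sampling cost vanishes, and Ray (1965) gives conditions for Bayesian sampling to be truncated. Sobel and Wald (1949) build a three-hypothesis test from two pairwise tests. Finally, Hellman and Cover (1970) and Wilson (2014) study finite memory with an exogenous horizon; Berg, Ordentlich and Shayevitz (2024) survey the statistical literature. We know of no earlier characterization of finite-state optimality in Wald's problem with more than two hypotheses.

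## 2 The model

There are finite sets $\Theta$ of hypotheses, $A$ of actions and $X$ of signals, with $d=|X|$. Under $\theta$, signals are i.i.d. with law $\mu^\theta\in\Delta(X)$. These laws are distinct. A signal is *conclusive* if it has probability zero under some hypothesis.

The decision-maker (DM) receives $\delta^tu(a,\theta)$ if she takes action $a$ after $t$ signals, and zero if she never stops. Here $\delta\in(0,1)$ and $u\ge0$. Each $\theta$ has a unique best action $a^\theta$, with payoff $u^\theta>0$. Two hypotheses *disagree* if their best actions differ, and we assume that some do. The pair $(\mu,u)$ is the *environment*. The prior $\pi$ is strictly positive.

A history with signal counts $z\in\mathbb N^X$ gives $\theta$ the weight
$$w_\theta(z)=\pi_\theta\prod_x(\mu^\theta_x)^{z_x},\tag{1}$$
with $0^0=1$. We also use (1) for real $z\ge0$, and write $|\cdot|$ for the $\ell^1$ norm. For weights $w\in\mathbb R_+^\Theta$, the optimal value $V(w)$ is the largest of
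$$Q_a(w)=\sum_\theta u(a,\theta)w_\theta\quad(a\in A),\qquad Q_0(w)=\delta\sum_xV\big((\mu^\theta_xw_\theta)_\theta\big),\tag{2}$$
where $0$ stands for continuing. The *Bayesian rule* makes an optimal choice, breaking ties by a fixed order. At impossible histories it takes a fixed action.

The function $Q_0$ is a supremum of linear functions whose coefficient on $w_\theta$ lies in $[0,\delta u^\theta]$. It is therefore homogeneous, nondecreasing and Lipschitz, and
$$G_\theta\equiv Q_{a^\theta}-Q_0\ \text{ increases in }w_\theta\text{ at rate at least }(1-\delta)u^\theta.\tag{3}$$
Call $w\ne0$ *$R$-contested* if two disagreeing hypotheses both have weight at least $e^{-R}\max_\eta w_\eta$.

**Proposition 2.1.**

1. *There are $R_0,c_0>0$ such that, if $w\neq0$ is not $R_0$-contested and $\theta$ is heaviest, then $Q_{a^\theta}(w)\ge Q_a(w)+c_0|w|$ for every action $a\ne a^\theta$. For each $\delta$ there is $R(\delta)\ge R_0$ such that $a^\theta$ is the only optimal choice if $w$ is not $R(\delta)$-contested.*
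2. *For each $R$ there are $\delta_R<1$ and $c_R>0$ such that $Q_0(w)\ge\max_{a\in A}Q_a(w)+c_R|w|$ whenever $\delta\ge\delta_R$ and $w$ is $R$-contested.*
3. *For each $\delta$ and almost every prior, $|G_\theta(w(z))|\ge w_\theta(z)|z|^{-d-1}$ for all $\theta$ and all but finitely many $z\in\mathbb N^X$.*

We write $\bar\delta=\delta_{R_0}$. This threshold depends only on the environment.

## 3 Finite automata and memory dimension

A *stochastic finite-state automaton* (SFSA) has finitely many updating states and one terminal state for each action. From an updating state it observes a signal and moves at random, with probabilities that depend only on that state and signal. A DFSA is an SFSA that does not randomize. The *loss* of an automaton is $V(\pi)$ minus its expected payoff. Let $\mathcal L(K)$ be the infimum of the loss over SFSA with at most $K$ updating states.

For $S\subseteq X$, let $\Theta(S)$ be the set of hypotheses under which every signal in $S$ is possible. A *survivor set* is a nonempty set $B$ of the form $\Theta(S)$. Let $X_B$ be the set of signals possible under every member of $B$, so that $\Theta(X_B)=B$. Write $\ell_\theta=(\ln\mu_x^\theta)_x$. For a frequency $f\in\Delta(X_B)$, the maximum-likelihood survivors are
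$$T_B(f)=\arg\max_{\theta\in B}\ \ell_\theta\cdot f.$$
We call $f$ *positive* if $f_x>0$ for all $x\in X_B$. If $B'\subseteq B$, then $X_B\subseteq X_{B'}$, and we extend vectors by zeros.

**Definition 3.1.** A *front* $F=(B,\{\theta,\theta'\})$ consists of a survivor set and two disagreeing members for which
$$\Gamma_F=\{f\in\Delta(X_B):\theta,\theta'\in T_B(f)\}$$
is nonempty. Its log likelihood-ratio is $r_F=(\ell_\theta-\ell_{\theta'})|_{X_B}$, defined up to sign. There is a *link* $F\to F'$ to a front with survivor set $B'$ if $B'=B\cap\Theta(\{x\})$ for some signal $x$ and $\Gamma_F\cap\Gamma_{F'}\neq\emptyset$. The *successors* of $F$ are the fronts reached from it by zero or more links. Put
$$\Lambda_F=\{v\in\mathbb Z^{X_B}:r_{F'}\cdot v=0\text{ for every successor }F'\text{ of }F\}.$$
The *memory dimension* is
$$\kappa=\max_F\ \big(\dim r_F^\perp-\operatorname{rank}\Lambda_F\big),\tag{4}$$
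where $r_F^\perp\subseteq\mathbb R^{X_B}$. If there are no fronts, $\kappa=0$.

The elements of $\Lambda_F$ are the neutral bundles. Taking $x\in X_B$ gives links with $B'=B$. Neither the prior nor the discount factor enters (4), and payoffs enter only through the best actions.

A front is *proper* if $T_B(f)=\{\theta,\theta'\}$ for some positive $f$. A link $F\to F'$ is *proper* if $\Gamma_F\cap\Gamma_{F'}$ contains a point that is positive on $X_B$. Define $\underline\kappa$ in the same way as $\kappa$, using only proper fronts and proper links. Then $\underline\kappa\le\kappa$. The environment is *regular* if all fronts and links are proper, in which case $\underline\kappa=\kappa$.

**Lemma 3.1.** *Fix the payoffs and the supports of the laws $\mu^\theta$. The regular environments include an open set of full Lebesgue measure.*

The *rank* of a real vector is the dimension over $\mathbb Q$ of the span of its coordinates. The vector is *commensurable* if its rank is at most one. The two classes found by Chatterjee and Hu (2021) are both regular with $\kappa=0$. Their model of breakthroughs has no front. With two hypotheses and no conclusive signal there is one front $F$, and $\kappa=\operatorname{rank}r_F-1$.

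The next result explains why neutral bundles can be cancelled. Say that $z$ is *on* the front $(B,\{\theta,\theta'\})$ if $w(z)$ has support $B$ and both $\theta$ and $\theta'$ have weight at least $e^{-R(\delta)}\max_\eta w_\eta(z)$. The *continuation* at $z$ is the Bayesian rule's plan from $z$ until it acts.

**Proposition 3.1.** *Let $\delta\ge\bar\delta$. For almost every prior there are $N$ and $C$ with the following properties.*

1. *If the Bayesian rule continues at $z$ and $|z|\ge N$, then $z$ is on some front.*
2. *If $z,z'$ are on the same front $F$, with $|z|,|z'|\ge N$ and $z-z'\in\Lambda_F$, then they have the same continuation.*
3. *For $n\geq1$, the counts with $|z|\le n$ have at most $Cn^\kappa$ distinct continuations.*

The posteriors in part 2 need not coincide, and their ratios can be arbitrarily large. They differ only on hypotheses that cannot affect any later choice.

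## 4 Simple environments and pairwise contests

We now determine when Bayesian learning is feasible. Fix a lower bound $\underline\pi>0$ on prior probabilities.

**Theorem 4.1.**

1. *If $\kappa=0$, then for every $\delta\ge\bar\delta$ and almost every prior, some DFSA attains $V(\pi)$.*
2. *If $\underline\kappa\ge1$, there is $\delta^*\in[\bar\delta,1)$ such that $\mathcal L(K)>0$ for every $K$, every $\delta\ge\delta^*$ and every prior with $\min_\theta\pi_\theta\ge\underline\pi$.*

*In a regular environment exactly one of these cases applies.*

Without conclusive signals the only survivor set is $\Theta$. We then write $T=T_\Theta$.

**Corollary 4.1.** *Suppose that no signal is conclusive.*

1. *We have $\kappa=0$ if and only if the sets $\Gamma_F$ are pairwise disjoint and every $r_F$ is commensurable. In that case, for $\delta\ge\bar\delta$ and almost every prior, a Bayesian still sampling at date $N$ stays on one front $F$ for as long as she continues. She need remember only $F$ and the tally $r_F\cdot z$.*
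2. *Suppose that, for some positive $f$, the set $T(f)$ consists of exactly three hypotheses, not all with the same best action. Then $\underline\kappa\ge1$ in this environment and in all nearby ones.*

In regular environments of this kind, therefore, the balance sheet of pros and cons studied by Chatterjee and Hu (2021) is the only long-run form that a patient finite-state Bayesian rule takes, for almost every prior.

Conclusive signals can destroy feasibility even when all ties are pairwise and commensurable. Take four hypotheses and four signals, with $0<\epsilon<1/4$ and
$$\mu^1=\tfrac17(4,1,2,0),\qquad \mu^2=\tfrac17(1,4,2,0),$$
$$\mu^3=\big(\tfrac{4\epsilon}7,\tfrac{2\epsilon}7,\tfrac\epsilon7,1-\epsilon\big),\qquad\mu^4=\big(\tfrac\epsilon7,\tfrac{2\epsilon}7,\tfrac{4\epsilon}7,1-\epsilon\big).$$
Let hypotheses 1 and 3 call for one action, and 2 and 4 for another. Before signal 4 occurs, the only front is between 1 and 2, at $f_1=f_2$. Afterwards it is between 3 and 4, at $f_1=f_3$. The first links to the second at $(\frac13,\frac13,\frac13,0)$. The environment is regular and $\kappa=1$. The DM must keep score between two increasingly unlikely hypotheses, in case the other two are refuted.

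**Identification problems**

In an *identification problem*, $A=\Theta$ and $u(a,\theta)=0$ for $a\ne\theta$. These are the payoffs of Chatterjee and Hu (2021), with any number of hypotheses. For them, no genericity is needed.

**Theorem 4.2.** *In an identification problem with no conclusive signal, the following are equivalent.*

*(a) For every prior and every $\delta$, some DFSA attains $V(\pi)$.*

*(b) For some prior and for discount factors arbitrarily close to one, some SFSA (which may depend on $\delta$) attains $V(\pi)$.*

*(c) For every positive $f$, either $T(f)$ is a singleton, or $T(f)=\{\theta,\theta'\}$ with $\ell_\theta-\ell_{\theta'}$ commensurable.*

The difficulty with an exceptional prior is that the DM may be exactly indifferent about stopping once the unlikely hypotheses are ignored, so that those hypotheses decide the matter. In an identification problem they can only favour continuing. Breaking ties in that direction makes their precise weights irrelevant.

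## 5 Complex environments and the price of memory

### 5.1 The symmetric case

Let $X=\Theta=\{1,\dots,m\}$. Under $\theta$, signal $\theta$ has probability $p$ and each other signal has probability $q$, where $p>q>0$. Payoffs are any that Section 2 allows. The juror of the Introduction has $m=3$ and two actions.

Every log likelihood-ratio is an integer multiple of $\ln(p/q)$, so there is no arithmetic obstacle. But all fronts meet at the uniform frequency, and the only neutral bundles are multiples of $(1,\dots,1)$. The environment is regular, with $\kappa=m-2$.

**Theorem 5.1.** *In the symmetric environment with $m\ge3$, for every prior and every $\delta$ close enough to one, there are $c,C>0$ such that*
$$\exp\big(-CK^{1/(m-2)}\big)\le\mathcal L(K)\le C\exp\big(-cK^{1/(m-2)}\big)\quad\text{for all }K\ge1.$$

While two hypotheses share the lead, each of the other $m-2$ trails by some amount, and any of them may catch up. Following the Bayesian rule for $n$ periods therefore takes about $n^{m-2}$ states. An error first made around period $n$ costs an amount exponentially small in $n$.

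### 5.2 General environments

Call a vector $r$ of rank $k$ *typical* if for every $\varepsilon>0$ there is $c>0$ such that
$$|r\cdot v|\ge c\,|v|^{-(k-1)-\varepsilon}\quad\text{for all integer }v\text{ with }r\cdot v\ne0.\tag{5}$$
Commensurable vectors are typical. The condition excludes bundles that come abnormally close to cancelling without doing so.

**Theorem 5.2.**

1. *Let $\kappa\ge1$ and $\delta\ge\bar\delta$. For almost every prior there are $c,C>0$ such that, for every $K\geq1$, some DFSA with at most $K$ updating states loses at most $C\exp(-cK^{1/\kappa})$.*
2. *Let $\underline\kappa\ge1$, $\delta\ge\delta^*$ and $\min_\theta\pi_\theta\ge\underline\pi$. If every $r_F$ is commensurable, then $\mathcal L(K)\ge\exp(-CK^{1/\underline\kappa})$ for some $C$ and all $K\geq1$. If every $r_F$ is typical, then $\mathcal L(K)\ge\exp(-C_\varepsilon K^{1/\underline\kappa+\varepsilon})$ for each $\varepsilon>0$ and some $C_\varepsilon$.*

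*In particular, take a regular environment with $\kappa\ge1$ and every $r_F$ typical. For $\delta\ge\delta^*$ and almost every prior bounded below by $\underline\pi$,*
$$\lim_{K\to\infty}\frac{\ln\ln(1/\mathcal L(K))}{\ln K}=\frac1\kappa .$$

Under these conditions a loss of $\epsilon$ requires $(\kappa+o(1))\log_2\ln(1/\epsilon)$ bits. This is the size of $\kappa$ counters that each run up to about $\ln(1/\epsilon)$, and randomization cannot replace any of them.

The rule in part 1 is a heuristic with three steps. After an initial phase, it disregards likelihood ratios that belong to no successor front. It cancels neutral bundles. It stops when what remains no longer fits in memory. What it may forget is determined by the links between fronts, and a low posterior probability is not by itself a reason to forget a hypothesis.

**Corollary 5.1.** *For given payoffs and supports, almost every environment is regular with every $r_F$ typical. With no conclusive signal, almost every environment has $\kappa=d-1$, whatever the numbers of hypotheses and actions.*

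## 6 Concluding remarks

In regular environments, and for almost every prior, a patient Bayesian needs only finite memory exactly when every prolonged contest can be followed by one bounded tally. Incommensurable evidence prevents this. So does the possibility of passing to a contest that depends on a different score. Under a Diophantine condition, the same integer that detects these obstacles determines how fast additional memory overcomes them.

Some questions remain open. Our bounds need not match in irregular environments. Their constants depend on the prior and the discount factor, so they say little about small automata. We also do not identify the exact constrained optimum at a given $K$, which may well randomize when three hypotheses compete.

## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they may depend on the environment, the prior and $\delta$. Let $\bar u=\max_\theta u^\theta$, and let $\rho\ge1$ bound $|\ln\mu^\theta_x|$ over all positive entries. We use three elementary facts.

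First, by Gibbs' inequality, $\theta$ is the unique maximum-likelihood hypothesis at the frequency $\mu^\theta$. Without conclusive signals, each $\ell_\theta$ is therefore a vertex of the convex hull of all of them, and no three are collinear.

Second, for $\theta\in B$ and $y\in\mathbb R_+^{X_B}$, define the deficit $D^B_\theta(y)=\max_{\eta\in B}(\ell_\eta-\ell_\theta)\cdot y$. It is nonnegative, convex, homogeneous and $\rho$-Lipschitz. If $w(y)$ has support $B$, then
$$\Big|\ln\frac{\max_\eta w_\eta(y)}{w_\theta(y)}-D_\theta^B(y)\Big|\le\ln\frac1{\min_\eta\pi_\eta}.\tag{6}$$

Third, let $P(\mathbf x,o)$ be the probability that an automaton fed the history $\mathbf x$ continues at every proper initial segment and then chooses $o\in A\cup\{0\}$. Telescoping (2) shows that its loss equals
$$\sum_{\mathbf x}\delta^{|\mathbf x|}\sum_oP(\mathbf x,o)\,\big[V(w(\mathbf x))-Q_o(w(\mathbf x))\big].\tag{7}$$
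Every term is nonnegative.

### Proof of Proposition 2.1

Let $g>0$ be the least value of $u^\theta-u(a,\theta)$ over $a\ne a^\theta$, and put $W=\sum_\eta u^\eta w_\eta$. Then $Q_0\le\delta W$.

(1) If $w$ is not $R$-contested, the hypotheses that disagree with a heaviest $\theta$ have total weight at most $|\Theta|e^{-R}w_\theta$. Hence
$$Q_{a^\theta}-Q_a\ge(g-\bar u|\Theta|e^{-R})w_\theta,\qquad G_\theta\ge\big((1-\delta)u^\theta-\bar u|\Theta|e^{-R}\big)w_\theta.$$
Both claims follow by taking $R$ large.

(2) If $w$ is $R$-contested, each action is suboptimal for a member of the disagreeing pair. So $Q_a\le W-ge^{-R}|w|/|\Theta|$. Since the laws are distinct, $t$ signals identify the truth with error at most $\epsilon_t$ under every hypothesis, where $\epsilon_t\to0$. Thus $Q_0\ge\delta^t(1-\epsilon_t)W$. Choose $t$ large and then $\delta$ close to one.

(3) By homogeneity we may use unnormalized priors. Fix all coordinates except $\pi_\theta$, and let $\pi_\theta$ range over $(0,k]$. By (3), the values at which the inequality fails for a given $z$ have measure at most $2k|z|^{-d-1}/((1-\delta)u^\theta)$. This is summable over $z\neq0$. Apply the Borel–Cantelli lemma and Fubini's theorem. $\square$

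### Proof of Lemma 3.1

Take survivor sets $B'\subseteq B$ and $f\in\Delta(X_B)$ with support $S$. The set $T_{B'}(f)$ is either contained in $T_B(f)$ or disjoint from it. List the differences between one vector $\ell_\theta$ with $\theta\in T_B(f)$ and the other such vectors. In the disjoint case, add the corresponding list for $T_{B'}(f)$. Say that $\mu$ is in *general position* if the listed vectors, restricted to $S$, are always linearly independent.

General position implies regularity. Indeed, we can choose $v\in\mathbb R^{X_B}$ that equals one on $X_B\setminus S$ and has any prescribed inner products with the listed vectors. For small $\epsilon>0$, the vector $f+\epsilon v$ is positive on $X_B$. Prescribing zeros preserves both maximum-likelihood sets, so links are proper. Other prescriptions leave any chosen pair in $T_B(f)$ as the only maximizers, so fronts are proper.

General position is an open condition. Along a convergent sequence $(\mu_k,f_k)$, the maximum-likelihood sets are eventually contained in the limiting ones, and the supports contain the limiting support. Independence at the limit therefore implies independence for large $k$.

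For full measure, fix $S$ and one or two disjoint subsets of $\Theta(S)$, each with at least two members. Let $\Phi(\mu,f)=0$, for $f\in\mathbb R_{++}^S$, be the equations saying that likelihoods tie within each subset. The derivative of $\ell_\theta\cdot f$ in $\mu^\theta$, within its simplex, vanishes only if $f$ is proportional to $\mu^\theta$. In that case $\theta$ ties with no other hypothesis. Each hypothesis has its own parameters, so zero is a regular value of $\Phi$.

By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), zero is then a regular value of $\Phi(\mu,\cdot)$ for almost every $\mu$. This map is linear, so its rows are independent whenever it has a zero in $\mathbb R_{++}^S$. There are finitely many choices of sets. $\square$

### Proof of Proposition 3.1

Fix a prior satisfying Proposition 2.1(3), and write $R=R(\delta)$. By compactness there is $\epsilon_0>0$ with the following property.

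$(*)$ Let $B'\subseteq B$ be survivor sets. If some of the functions $D^B_\theta$ and $D^{B'}_\eta$ are all at most $\epsilon_0$ at one point of $\Delta(X_B)$, then they have a common zero in $\Delta(X_B)$.

Suppose $w(z)$ has support $B$, where $z$ may be real. Call $\eta\in B$ *close* at $z$ if $D^B_\eta(z)\le\epsilon_0|z|$. By (6), every other hypothesis has at most $Ce^{-\epsilon_0|z|}$ times the largest weight. Take $N$ large enough that this factor is below $e^{-R}$ when $|z|\ge N$.

If the rule continues at such a $z$, then $w(z)$ is $R$-contested. The contesting hypotheses are close, so they form a front by $(*)$. This proves part 1. We prove part 2 in three steps, enlarging $N$ as needed.

*Step 1. If a real $z$ with $|z|\ge N$ is on $F=(B,\{\theta,\theta'\})$ and $\eta$ is close at $z$, then $\ell_\eta-\ell_\theta$ is orthogonal to $\Lambda_F$.*

By $(*)$, the hypotheses $\theta,\theta',\eta$ all maximize likelihood at some point of $\Gamma_F$. The hypothesis $\eta$ disagrees with $\theta$ or with $\theta'$. That pair forms a successor of $F$, and the claim follows.

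*Step 2. Under the assumptions of part 2, the choices at $z$ and $z'$ coincide.*

Suppose $|z|\le|z'|$, and normalize both weight vectors so that $w_\theta=1$. By Step 1, a hypothesis that is close at either count has the same normalized weight at both. So the vectors differ by at most $Ce^{-\epsilon_0|z|}$.

The optimal choice at $z$ beats every other by at least $c|z|^{-d-1}$. This follows from Proposition 2.1(2) if $w(z)$ is $R_0$-contested, and from parts (1) and (3) of that proposition otherwise. The functions $Q_o$ are Lipschitz, so for large $N$ the same choice is uniquely optimal at $z'$.

*Step 3. After any signal $x$, either the rule takes the same action at $z+e_x$ and $z'+e_x$, or these counts again satisfy the assumptions of part 2.*

Here $e_x$ is the unit vector. Put $B'=B\cap\Theta(\{x\})$. If $B'$ is empty, both histories are impossible and the claim holds by convention. Otherwise let $y_t=(1-t)z+tz'$ and $z_t=y_t+e_x$ for $t\in[0,1]$. Every $w(z_t)$ has support $B'$.

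Suppose no $w(z_t)$ is $R$-contested. Then the best action of the heaviest hypotheses is locally constant in $t$, hence constant. The rule takes this action at both ends.

Suppose instead that $\eta,\eta'$ make some $w(z_t)$ $R$-contested. At $y_t$, the deficits $D^B_\theta$ and $D^B_{\theta'}$ are bounded by a constant, by convexity. So are $D^{B'}_\eta$ and $D^{B'}_{\eta'}$, by the Lipschitz property. Since $|y_t|\ge N$, property $(*)$ shows that $F'=(B',\{\eta,\eta'\})$ is a front and $F\to F'$. Hence $z'-z\in\Lambda_F\subseteq\Lambda_{F'}$.

The set of $t$ for which $z_t$ is on $F'$ is nonempty and closed. It is also open. At any such $t$, the close hypotheses keep their weights relative to $\eta$ as $t$ varies, by Step 1. The others are strictly lighter than $\eta$ and remain so nearby. Thus the set is $[0,1]$, and both ends are on $F'$.

Steps 2 and 3 give part 2 by induction on the length of the further history.

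For part 3, every $z$ on $F$ satisfies $|r_F\cdot z|\le R'$ for a constant $R'$. The set
$$\{y\in\mathbb Z^{X_B}:|y|\le2n,\ |r_F\cdot y|\le R'\}$$
has at most $Cn^{\dim r_F^\perp}$ points. If $z$ is on $F$ and $|z|\le n$, the coset $z+\Lambda_F$ contains at least $cn^{\operatorname{rank}\Lambda_F}$ of them. So at most $Cn^\kappa$ cosets occur. Counts with $|z|<N$, and counts at which the rule acts, add only a bounded number of continuations. $\square$

### A separation lemma

We first construct the histories used in the lower bounds. Suppose $p\le p'$ coordinatewise. To *follow* the segment $[p,p']$ is to append signals whose counts trace $\lfloor t(p'-p)\rfloor$ as $t$ runs from 0 to 1, taking simultaneous increments in any order. The appended counts stay within sup-distance one of $t(p'-p)$, and they use only signals in the support of $p'-p$.

Let $F=(B,\{\theta,\theta'\})$ be a proper front, and take a positive $f$ with $T_B(f)=\{\theta,\theta'\}$. Choose a closed ball $U$ around $f$ in the linear space $r_F^\perp$. Take it so small that its points are positive, have norm at most two, and have the same maximum-likelihood set. Put
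$$Z_n(F)=\{3\lfloor np/3\rfloor:p\in U\}.$$
Comparing volumes shows that this set has at least $cn^{\dim r_F^\perp}$ points.

For large $n$ and $z\in Z_n(F)$, define a history $\mathbf x(z)$ with counts $z$. It presents each signal of $X_B$ once and then follows the segment from the resulting count to $z$.

Finally, let $0<\gamma\le\rho$ and $H\ge1$. Call a vector $r$ *$(\gamma,H)$-fine* if every closed interval of length $\gamma$ that meets $[0,\rho]$ contains $r\cdot v$ for some integer $v$ with $|v|\le H$. Counting these $v$ shows that $\gamma\ge cH^{-d}$.

**Lemma A.1.** *There is $\delta^*\in[\bar\delta,1)$, depending only on the environment and $\underline\pi$, with the following property. For $\delta\ge\delta^*$ and $\min_\theta\pi_\theta\ge\underline\pi$, there is $C$ such that, for all $n\ge C$, all proper $F$ and all $z,z'\in Z_n(F)$:*

1. *An SFSA that stops at or before the end of $\mathbf x(z)$ with probability at least $\alpha$ loses at least $\alpha e^{-Cn}$.*
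2. *Suppose $F'$ is reached from $F$ through proper fronts and proper links, $r_{F'}$ is $(\gamma,H)$-fine, and $|r_{F'}\cdot(z'-z)|\ge3\gamma$. If one updating state has probability at least $\alpha$ after each of $\mathbf x(z)$ and $\mathbf x(z')$, then the SFSA loses at least $\alpha e^{-C(n+H)}$.*

*Proof.* Write $F'=(B',\{\eta,\eta'\})$ and $r=(\ell_\eta-\ell_{\eta'})|_{X_{B'}}$. For part 2, label the pair so that $r\cdot(z'-z)\ge3\gamma$.

*Step 1. Steering to $F'$.* Take a proper chain $F=F_0\to\dots\to F_j=F'$ without repetitions. Its survivor sets satisfy $B_i=B_{i-1}\cap\Theta(\{x_i\})$ for some signals $x_i$. For $1\le i\le j$, choose $g_i\in\Gamma_{F_{i-1}}\cap\Gamma_{F_i}$ positive on $X_{B_{i-1}}$. Choose $f'$ positive on $X_{B'}$ with $T_{B'}(f')=\{\eta,\eta'\}$.

Let $p\in U$ generate $z$, and set
$$p_0=np,\qquad p_i=C_0^{\,i}ng_i\quad(1\le i\le j),\qquad p_{j+1}=Mf',$$
where $M\ge C_0^{\,j+1}n$. For a large $C_0$, these points are coordinatewise nondecreasing. The segment $[p_i,p_{i+1}]$ lies in the convex cone generated by $\Gamma_{F_i}$.

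After $\mathbf x(z)$, follow these segments in turn, inserting $x_i$ on arrival at $p_i$ for $1\le i\le j$. Along $[p_i,p_{i+1}]$ the survivor set is $B_i$, and the counts stay within a bounded distance of the segment. Likewise, $\mathbf x(z)$ stays within a bounded distance of the ray through $p$. Its survivor set is $B$ after at most $d$ signals, and $\theta,\theta'$ survive throughout.

By (6), all weight vectors along the whole history are therefore $R_1$-contested. Here $R_1\ge\max\{R_0,\rho\}$ depends only on the environment and $\underline\pi$, and in particular not on $n$, $M$ or $\delta$. We may also assume that the final log-odds $s_0=\ln(w_\eta/w_{\eta'})$ lie in $[-R_1,R_1]$.

Set $\delta^*=\max\{\bar\delta,\delta_{R_1}\}$. Continuing then beats every action by $c|w|$ along the whole history. A possible history of length $t$ has $|w|\ge\underline\pi e^{-\rho t}$. Part 1 now follows from (7).

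*Step 2. The stopping threshold.* Let $\omega(s)$ be the probability vector on $\{\eta,\eta'\}$ with log-odds $s$. We have $G_\eta(\omega(R_1))<0$. Apply (3) to the weights $(e^s,1)$. It shows that $G_\eta(\omega(s))$ has a unique zero $\bar s>R_1$, has the sign of $s-\bar s$, and satisfies
$$|G_\eta(\omega(s))|\ge(1-\delta)u^\eta\,\frac{|e^s-e^{\bar s}|}{1+e^s}\ge c\min\{1,|s-\bar s|\}.$$
For $s>R_1$, the best action is $a^\eta$. Together with Proposition 2.1(2), this gives two margins at $\omega(s)$:

- If $-R_1\le s\le\max\{R_1,\bar s-\gamma\}$, continuing beats every action by $c\gamma$.
- If $s\ge\bar s+\gamma$, the action $a^\eta$ beats continuing by $c\gamma$.

*Step 3. Approaching the threshold.* Let $v_1=\lfloor C_1Hf'\rfloor$. Since $r\cdot f'=0$, we have $|r\cdot v_1|\le\rho d$, whatever $C_1$ is. Use fineness, after shifting the target by a bounded multiple of a nonzero coordinate of $r$. This gives an integer $v_0$ with $|v_0|\le H+C$, where $C$ does not depend on $C_1$ or $M$, and
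$$s_1\equiv s_0+r\cdot(v_0+v_1)\in[\bar s-2\gamma,\bar s-\gamma].$$
For large $C_1$, the vector $v_0+v_1$ is nonnegative.

Append signals with these counts in the following order. While signals with both signs of $r_x$ remain, use a positive one if the log-odds are at most zero, and a negative one otherwise. Then use the rest. The log-odds first stay in $[-R_1,R_1]$ and then move monotonically to $s_1$. Since $s_1>R_1-2\rho\ge-R_1$, they remain in the first range of Step 2.

Let $\mathbf y$ be the whole sequence appended to $\mathbf x(z)$ in Steps 1 and 3. If $\mathbf y$ is appended to $\mathbf x(z')$ instead, the final log-odds are at least $s_1+3\gamma\ge\bar s+\gamma$.

During Step 3, the counts in both histories are within $C(n+H)$ of $Mf'$. Every survivor other than $\eta,\eta'$ has deficit at least $cM$ at $Mf'$. Take $M=C_2(n+H)$ with $C_2$ large. The posteriors are then within $e^{-c'M}$ of the corresponding $\omega(s)$, for some $c'>0$. Since $\gamma\ge cH^{-d}$, at least half of each margin in Step 2 remains.

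*Step 4. The loss.* Let $\beta$ be the probability that the automaton, started from the common state and fed $\mathbf y$, is still in an updating state at the end. If $\beta\le1/2$, it stops along $\mathbf x(z)\mathbf y$ with probability at least $\alpha/2$. If $\beta>1/2$, it continues at $\mathbf x(z')\mathbf y$ with probability at least $\alpha/2$. Either choice falls short of the optimum by at least $c\gamma|w|$, at a possible history of length at most $C(n+H)$. Now apply (7). $\square$

### Proof of Theorem 4.1

(1) If $\kappa=0$, Proposition 3.1(3) shows that there are finitely many continuations in all. Use them as states. A continuation and a signal determine the next continuation, so this defines a DFSA that implements the Bayesian rule.

(2) Let the proper front $F$ attain $\underline\kappa$, and let $\Lambda$ be its lattice of neutral bundles, defined through proper fronts and links. A coset of $\Lambda$ contains at most $Cn^{\operatorname{rank}\Lambda}$ points of $Z_n(F)$. So $Z_n(F)$ meets at least $cn^{\underline\kappa}$ cosets. Take $n=\lceil CK^{1/\underline\kappa}\rceil$ with $C$ large, and choose $K+1$ points in distinct cosets.

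For each pair $z,z'$ of these points, some properly reached $F'$ has $r_{F'}\cdot(z'-z)\ne0$. There are two cases.

- If $r_{F'}$ has rank one, its integer combinations form a group $\gamma\mathbb Z$ with $\gamma\le\rho$. It is $(\gamma,H)$-fine for a constant $H$. Since $z'-z$ is divisible by three, $|r_{F'}\cdot(z'-z)|\ge3\gamma$.
- If its rank is higher, its integer combinations are dense. For any $\gamma\le\min\{\rho,|r_{F'}\cdot(z'-z)|/3\}$, it is $(\gamma,H)$-fine for some $H$.

Let $H_n$ be a value of $H$ that works for all pairs.

Consider an SFSA with at most $K$ updating states. If it stops along one of the histories $\mathbf x(z)$ with probability at least $1/2$, apply Lemma A.1(1). Otherwise each history leads to some updating state with probability at least $1/(2K)$. Two histories share such a state, and Lemma A.1(2) applies. In either case,
$$\mathcal L(K)\ge\frac1{2K}\,e^{-C(n+H_n)}>0.\qquad\square\tag{8}$$

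### Proof of Corollary 4.1

(1) Suppose distinct fronts meet at $f$. Then $T(f)$ has at least three members and contains a disagreeing pair. So two fronts through $f$ share a hypothesis. Their vectors $r_F$ are linearly independent, because no three $\ell_\theta$ are collinear. Thus $\operatorname{rank}\Lambda_F\le d-2$ and $\kappa\ge1$.

If the fronts are disjoint, each is its own only successor and contributes $\operatorname{rank}r_F-1$ to (4). This proves the criterion. Step 3 of the proof of Proposition 3.1, with $z=z'$, shows that the front never changes. Part 2 of that proposition shows that the tally determines the continuation.

(2) The two differences among the three vectors $\ell_\theta$ are independent. Perturbing $f$ can therefore leave any two of the hypotheses as the only maximizers. This gives two proper fronts with independent vectors $r_F$, properly linked at $f$, so $\underline\kappa\ge1$. After a small change in $\mu$, the two independent tie equations have a solution near $f$, and all other hypotheses remain strictly less likely there. $\square$

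### Proof of Theorem 4.2

Clearly (a) implies (b).

**(b) implies (c).** Suppose $|T(f)|\ge3$ for a positive $f$. The polytope with vertices $\{\ell_\theta:\theta\in T(f)\}$ has two nonparallel edges. Perturb $f$ in a direction that exposes one of them. The endpoints of that edge become the only maximizers. Hence there are two proper fronts with independent vectors $r_F$, properly linked at $f$, and $\underline\kappa\ge1$.

If instead $T(f)$ is a pair with an incommensurable difference, that pair is a proper front whose lattice has rank at most $d-2$. Again $\underline\kappa\ge1$. In both cases Theorem 4.1(2) contradicts (b).

**(c) implies (a).** Absorbing $u^\theta$ into the prior, assume $u^\theta=1$. Put $G(w)=\max_\theta w_\theta-Q_0(w)$. Consider the optimal rule that continues if $G\le0$ and otherwise names a heaviest hypothesis, using a fixed order. Identify a proper front with its pair $e$ of hypotheses, and write $r_e$ for its log likelihood-ratio.

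*Step 1. For each proper front $e$, each $\theta\in e$ and each $\eta$,*
$$\ell_\theta-\ell_\eta=\lambda r_e+\nu\quad\text{for some }\lambda\in\mathbb R,\ \nu\in\mathbb R_+^X.\tag{9}$$
The positive frequencies in $r_e^\perp$ form a convex set. The subset where $T(f)=e$ is nonempty and relatively open, and it is relatively closed by (c). So it is the whole set. By continuity, $(\ell_\theta-\ell_\eta)\cdot y\ge0$ for all $y\ge0$ in $r_e^\perp$. Farkas' lemma gives (9).

*Step 2. There is $R'$ such that, whenever the rule continues at $z$, some proper front has $|r_e\cdot z|\le R'$.*

Let $\theta$ maximize $\ell_\theta\cdot z$. By Proposition 2.1(1) and (6), some $\eta\ne\theta$ has $(\ell_\theta-\ell_\eta)\cdot z\le C$. The cone of nonnegative vectors at which $\theta$ maximizes likelihood has full dimension. Any facet not contained in a coordinate hyperplane contains a positive point, so by (c) it comes from a proper front $\{\theta,\xi\}$. Farkas' lemma gives
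$$\ell_\theta-\ell_\eta=\sum_\xi\alpha_\xi(\ell_\theta-\ell_\xi)+\nu,\qquad\alpha\ge0,\ \nu\ge0,$$
where the sum runs over these fronts. Some $\alpha_\xi$ is positive, because $\ell_\theta-\ell_\eta$ has a negative coordinate. Every term is nonnegative at $z$, which proves the claim.

Say that $z$ is *near* $e$ if $|r_e\cdot z|\le R'+\rho$. By (9), both members of $e$ then have at least a fixed fraction of the largest weight.

*Step 3. Any sequence $z_k$ near $e$, with $\theta\in e$, has a subsequence along which $r_e\cdot z_k$ is constant and each ratio $w_\eta(z_k)/w_\theta(z_k)$ is constant or decreases to zero.*

By commensurability, $r_e\cdot z_k$ takes finitely many values. Pass to a subsequence on which it is constant and each coordinate of $z_k$ is constant or increases to infinity. Then apply (9).

*Step 4. A uniform margin.* For $I\subseteq\Theta$, let $w^I$ be $w$ with the coordinates outside $I$ set to zero. We claim that there is $c>0$ such that, if $z$ is near some $e\subseteq I$, then
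$$G(w^I(z))\le0\quad\text{or}\quad G(w^I(z))\ge c\max_\eta w^I_\eta(z).\tag{10}$$
Otherwise, for some $I$ and $e$, there is a sequence along which $G(w^I(z_k))/w_\theta(z_k)$ is positive and tends to zero. Take the subsequence of Step 3 and normalize by $w_\theta$. The largest weight is eventually constant, and $Q_0$ is nonincreasing. So $G$ is eventually nondecreasing, a contradiction.

*Step 5. Finitely many continuations.* Suppose the rule continues at counts $z_k$ whose continuations are all distinct. By Step 2 we may assume that they are near one $e$. Take the subsequence of Step 3, and let $I\supseteq e$ be the set of hypotheses whose ratios are constant. For each $y\in\mathbb N^X$, the vector $w^I(z_k+y)$ is independent of $k$ up to scale.

Take a proper front $e'\subseteq I$, a member $\xi\in e'$ and any $\eta\notin I$. Write $\ell_\xi-\ell_\eta=\lambda r_{e'}+\nu$ as in (9). At $z_k$, the left side tends to infinity and $r_{e'}\cdot z_k$ is constant. Hence $\nu\cdot z_k\to\infty$. Since $\nu\ge0$, it follows that
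$$\frac{w_\eta(z_k+y)}{w_\xi(z_k+y)}\to0\quad\text{uniformly over }y\ge0\text{ with }z_k+y\text{ near }e'.\tag{11}$$

Let $k$ be large, and let $z_k+y$ be near a proper front contained in $I$. The rule makes the same choice at $w(z_k+y)$ as at $w^I(z_k+y)$. Indeed, restoring the small weights changes neither the maximum nor the heaviest hypotheses. If $G(w^I)\le0$, it cannot lower $Q_0$. If $G(w^I)>0$, it cannot change the sign of $G$, by (10) and (11).

If the rule continues there, Step 2 supplies a front $e''$ with $|r_{e''}\cdot(z_k+y)|\le R'$. Its members have a fixed fraction of the largest weight, so $e''\subseteq I$ by (11). The next count is near $e''$, and the argument repeats. By induction, the continuations at $z_k$ coincide for all large $k$, a contradiction. The finitely many continuations form the required DFSA. $\square$

### Proof of Theorems 5.1 and 5.2

We prove Theorem 5.2 first.

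(1) Use as states the continuations at counts of length at most $n$. After each signal, move to the next continuation if it is listed, and otherwise take any action. This DFSA has at most $Cn^\kappa$ updating states by Proposition 3.1. It agrees with the Bayesian rule through date $n$, so it loses at most $\bar u\delta^n$. Take $n=\lfloor(K/C)^{1/\kappa}\rfloor$, and adjust the constant for small $K$.

(2) We bound $H_n$ in (8). Fronts of rank one need only a constant $H$, which proves the commensurable case.

Now let $r=r_{F'}$ be typical of rank $k\ge2$. We use a classical transference argument (Cassels, 1957, Chapter V). Let $\tilde r\in\mathbb R^k$ consist of $k$ rationally independent coordinates of $r$. For $t\ge1$, put
$$\mathcal B=\{v\in\mathbb R^k:|v_i|\le t\text{ for }i<k,\ \ |\tilde r\cdot v|\le c\,t^{-(k-1)-\varepsilon}\}.$$
For small $c$, condition (5) shows that $\mathcal B$ contains no nonzero integer point. Its volume is a constant times $t^{-\varepsilon}$.

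Let $\lambda_i$ be the least $\lambda$ for which $\lambda\mathcal B$ contains $i$ linearly independent integer points. Minkowski's second theorem states that $\lambda_1\cdots\lambda_k\operatorname{vol}\mathcal B\le2^k$. Since $\lambda_1\ge1$, we obtain $\lambda_k\le Ct^\varepsilon$. By rounding coefficients with respect to $k$ such points, every point of $\mathbb R^k$ differs from an integer point by an element of $k\lambda_k\mathcal B$. Apply this to the points $(0,\dots,0,s/\tilde r_k)$ with $s$ bounded. It shows that $r$ is $(Ct^{-(k-1)},Ct^{1+\varepsilon})$-fine for large $t$.

Take $t=n^{1+2\varepsilon}$, so that $\gamma\le Cn^{-(k-1)-2\varepsilon}$. By (5), any nonzero $r\cdot(z'-z)$ with $z,z'\in Z_n(F)$ has absolute value at least $cn^{-(k-1)-\varepsilon}$. This exceeds $3\gamma$ for large $n$. We can therefore take $H_n\le Cn^{(1+2\varepsilon)(1+\varepsilon)}$. Since $\varepsilon$ is arbitrary, (8) gives the claim.

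For Theorem 5.1, note that $T(f)=\arg\max_xf_x$. Every disagreeing pair is a proper front, and all fronts are properly linked at the uniform frequency. The graph of disagreeing pairs is connected, so $\Lambda_F=\mathbb Z(1,\dots,1)$ and $\underline\kappa=\kappa=m-2$. The lower bound follows from part (2).

The upper bound needs no exceptional set of priors. The posterior depends only on $z$ modulo $(1,\dots,1)$, and continuing requires two coordinates of $z$ to be within a constant of each other. So at most $Cn^{m-2}$ continuations occur by date $n$, and the construction in part (1) applies. $\square$

### Proof of Corollary 5.1

Regularity follows from Lemma 3.1. Within a bounded subset of $\mathbb R^k$, the vectors with $|r\cdot v|<|v|^{-(k-1)-\varepsilon}$ have measure $O(|v|^{-k-\varepsilon})$. This is summable over nonzero integer $v$. By the Borel–Cantelli lemma, almost every vector has rank $k$ and is typical.

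The map $(\mu^\theta,\mu^{\theta'})\mapsto(\ell_\theta-\ell_{\theta'})|_{X_B}$ is a submersion. If either support is larger than $X_B$, the corresponding coordinates on $X_B$ vary freely. Otherwise, the possible derivatives of $\ell_\theta$ and $\ell_{\theta'}$ fill the distinct hyperplanes $(\mu^\theta)^\perp$ and $(\mu^{\theta'})^\perp$, which together span $\mathbb R^{X_B}$. Hence, in almost every environment, every $r_F$ is typical and has full rank.

Finally, suppose that no signal is conclusive. For each action, consider the frequencies at which it is best for some maximum-likelihood hypothesis. These closed sets cover the connected set $\Delta(X)$, and at least two are nonempty. So two of them meet, and a front exists. Full rank gives $\Lambda_F=\{0\}$ for every front, and therefore $\kappa=d-1$. $\square$
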